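\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}
\begin{document}

\title{Global Fixed-Time Practical Consensus by Event-Triggered Output Feedback Beyond the Growth Limit of Continuous Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous output feedback cannot, in general, control a nonlinear system globally when the nonlinearity grows too fast in the unmeasured states. This paper shows that event-triggered output feedback can. We consider strict-feedback followers of order $n$ on a leader-rooted digraph. Each follower measures its own output, and bounds on the nonlinearities, the leader's output and its rate are known. With exact measurements, the bound on the nonlinearities may grow arbitrarily fast: a linear observer and a Zeno-free zero-order hold achieve any prescribed accuracy by any prescribed time, from every initial state. With sensor noise of known H\"older order $\alpha$ and amplitude below the required accuracy, the output derivatives of order $j\le\alpha$ still need no growth condition, and the others admit every exponent below $(n-\alpha)/(j-\alpha)$. Above this exponent there are plants for which no causal controller prevents finite escape. We also prove that one event turns semiglobal output-feedback stabilization into global convergence for every known, exactly measured, instantaneously observable plant.
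\end{abstract}

\section{Introduction}
Fixed-time control asks for a settling time that does not depend on the initial state \cite{polyakov}. Zhou et al.\ \cite{zhou} posed this problem for multiagent systems (MASs) in a demanding form. The followers are uncertain strict-feedback systems with no growth condition, their states are unmeasured, and their inputs change only at events. The design in \cite{zhou} relies on neural approximation over a compact set, so it does not cover arbitrary initial states.

The missing global statement meets a classical obstacle. Mazenc, Praly and Dayawansa \cite{mpd} proved that no continuous dynamic output feedback globally stabilizes $\ddot y=\dot y^3+u$, since $\dot y$ can escape to infinity while $y$ hardly moves. Later designs are therefore either semiglobal \cite{teel,shim} or impose extra conditions, such as linear growth \cite{qian} or detectability of the state norm \cite{pa}. Adaptive designs allow an arbitrary function of the output in the growth bound \cite{wangliu}. For an equation of order $n$, the homogeneous design of Andrieu, Praly and Astolfi \cite{apa} allows the terms $|y^{(j)}|^p$ with $p<n/j$.

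Event-triggered control is normally used to reproduce a continuous controller with fewer updates, and it inherits these restrictions. The global output-feedback design of Peralez et al.\ \cite{peralez} needs linear growth in the unmeasured states. Recent designs with prescribed performance treat first-order plants with measured states \cite{schaa,gke}. We use an event for a different purpose. Our triggering threshold opens from zero at the initial time. The event then always precedes the escape, and the time at which it occurs certifies a bound on the unmeasured state.

Several ingredients are known. The observer is an algebraic derivative estimator \cite{mboup}. Alternating observation and actuation appears in \cite{coron,shim}. Karafyllis and Krstic \cite{kk} use events to act before an escape in adaptive control with measured states. Theorem 5 adapts the generic-pole argument of \cite{coron,kkl}. The contributions are as follows.
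\begin{enumerate}
\item Given exact measurements and known bounds on the uncertainty, we solve the consensus problem of \cite{zhou} globally, with no growth condition (Corollary 1). Continuous controllers cannot do this. Without a known bound, no controller that is locally bounded between isolated events can do it (Theorem 4).
\item We show that the admissible growth is set by the regularity of the sensor noise. For H\"older order $\alpha$, the critical exponent of $y^{(j)}$, $j>\alpha$, is $(n-\alpha)/(j-\alpha)$, and the converse covers all causal controllers (Theorems 1 and 2). The classical value $n/j$ is the limit $\alpha\to0$. For a power nonlinearity and merely bounded noise, the protocol handles a ball of initial states of optimal order (Theorem 3).
\item For known plants with exact measurements, one event turns the semiglobal separation principle of Teel and Praly \cite{teel} into global convergence, with no further assumption on the plant (Theorem 5).
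\end{enumerate}

Section II describes the graph, the agents and the noise. Section III builds the observer and the controller. Section IV contains the theorems and their proofs. Section V gives an example, and Section VI concludes.

\section{Problem Description}
\subsection{Graph Theory}
The leader is node $0$ and the followers are nodes $1,\dots,N$. The weight $o_{ij}\ge0$ is positive exactly when follower $i$ receives from node $j$, and $\sum_{j=0}^No_{ij}=1$. Let $O=[o_{ij}]_{i,j=1}^N$. Throughout, $|\cdot|$ is the maximum norm or its induced matrix norm. If every follower is reachable from the leader, then $|O^N|<1$.

\emph{Assumption 1:} Every follower is reachable from the leader. Constants $\vartheta<1$ and $L$ are known such that $|O^N|\le\vartheta$ and the leader's output satisfies $|y_0|,|\dot y_0|\le L$.

\subsection{System Description}
Follower $i$ has order $n\ge2$ and obeys
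\begin{align}
\dot x_{i,m}&=x_{i,m+1}+f_{i,m}(x_{i,1},\dots,x_{i,m}),\quad m<n,\nonumber\\
\dot x_{i,n}&=u_i+f_{i,n}(x_{i,1},\dots,x_{i,n}),\qquad y_i=x_{i,1},\label{plant}
\end{align}
where the $f_{i,m}$ are unknown smooth functions. It measures $z_i=y_i+\nu_i$, where $\nu_i$ is sensor noise.

For $m<n$, the derivative $y_i^{(m)}$ equals $x_{i,m+1}$ plus a smooth function of $x_{i,1},\dots,x_{i,m}$. Hence $x_i\mapsto Y_i=(y_i,\dots,y_i^{(n-1)})$ is a global diffeomorphism, and
\begin{align}
y_i^{(n)}=u_i+F_i(Y_i)\label{normal}
\end{align}
with $F_i$ smooth. When one follower is considered, we drop $i$ and write $Y_j=y^{(j)}$ for $0\le j\le n-1$.

Given $T,\kappa>0$, the goal is $|y_i(t)-y_0(t)|\le\kappa$ for all $t\ge T$ and all initial states, with piecewise constant inputs.

\subsection{Sensor Noise and Uncertainty}
Fix $0<\alpha\le n-1$ and let $m=\lceil\alpha\rceil-1$. The H\"older norm $\|\nu\|_\alpha$ on $[0,\infty)$ is the larger of
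\[
\max_{j\le m}\sup_t|\nu^{(j)}(t)|,\qquad
\sup_{s\ne t}\frac{|\nu^{(m)}(t)-\nu^{(m)}(s)|}{|t-s|^{\alpha-m}}.
\]
For $\alpha<j\le n-1$, define the critical exponent
\begin{align}
p_j^*=\frac{n-\alpha}{j-\alpha}>1.\label{crit}
\end{align}

\emph{Assumption 2:} $\|\nu_i\|_\alpha\le\delta$, where $\alpha$ and $\delta>0$ are known.

\emph{Assumption 3:} $|F_i|\le\Phi$ for a known envelope
\[
\Phi(Y)=\rho\Big(\max_{j\le\alpha}|Y_j|\Big)\Big(1+\sum_{j>\alpha}|Y_j|^{p_j}\Big)+\lambda\sum_{j>\alpha}|Y_j|^{p_j^*},
\]
where $\rho$ is any nondecreasing function, $0\le p_j<p_j^*$ and $\lambda\ge0$.

{\bf Remark 1:} For $\alpha=n-1$ the sums are empty, and Assumption 3 reads $|F_i(Y)|\le\rho(|Y|)$. Every plant \eqref{plant} has such an envelope. One can be computed from bounds, on each ball, for the $f_{i,m}$ and their derivatives up to order $n-m$.

The following scales are used throughout:
\begin{align}
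\eps_j(h)=\delta h^{\alpha-j},\qquad 0\le j\le n,\quad 0<h\le1.
\end{align}
They satisfy $h\eps_{j+1}(h)=\eps_j(h)$ and $\eps_n(h)\ge\delta$.

\emph{Lemma 1:} There is $c_0\ge1$, depending only on $n$, with the following property. If $\|\nu\|_\alpha\le\delta$ and $0<h\le1$, then some smooth $\nu_h$ satisfies, for $0\le j\le n$,
\begin{align}
|\nu-\nu_h|\le c_0\eps_0(h),\quad |\nu_h^{(j)}|\le c_0\max\{\delta,\eps_j(h)\}.\label{split}
\end{align}

{\bf Proof:} Take a smooth $\psi$ supported in $(0,1)$, with integral one and vanishing moments of orders $1,\dots,n$. Put $\nu_h(t)=\int\psi(s)\nu(t+hs)\,ds$. The Taylor polynomial of $\nu$ of degree $m$ at $t$ differs from $\nu(t+hs)$ by at most $\delta h^\alpha$, which gives the first bound. For $j\le m$, differentiate $\nu$ under the integral. For $j>m$, write
\[
\nu_h^{(j)}(t)=(-h)^{-j}\int\psi^{(j)}(s)\nu(t+hs)\,ds
\]
and note that $\psi^{(j)}$ is orthogonal to that polynomial. \done

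\section{Controller Design}
Each follower uses the linear observer
\begin{align}
\dot\zeta_0=z,\qquad \dot\zeta_l=\zeta_{l-1},\quad 1\le l\le n-1,\label{obs}
\end{align}
which is reset to zero at the start of each observation window.

For $0\le j<n$, let $a_j(s)=\sum_{l<n}a_{jl}s^l/l!$ be the polynomial for which $\int_0^1a_j(s)(-s)^l/l!\,ds$ equals $1$ for $l=j$ and $0$ for the other $l<n$. On a window $[t-h,t]$, define
\[
D_j[g]=h^{-j}\int_0^1a_j(s)g(t-hs)\,ds .
\]
The estimate of $Y_j(t)$ is
\begin{align}
\hat Y_j(t)=D_j[z]=\sum_{l<n}a_{jl}h^{-j-l-1}\zeta_l(t).\label{est}
\end{align}
Let $c=\max_j\int_0^1|a_j|$. The definition and Taylor's formula give
\begin{align}
|D_j[g]|&\le ch^{-j}\sup|g|,\label{D1}\\
|D_j[g]-g^{(j)}(t)|&\le ch^{n-j}\sup|g^{(n)}|,\label{D2}
\end{align}
with suprema over the window. Put $c_1=\max\{c_0,c(2^n+2c_0)\}$.

\emph{Lemma 2:} If \eqref{split} holds and $|y^{(n)}|\le2^n\eps_n(h)$ on $(t-h,t)$, then
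\[
|\hat Y_j(t)-y^{(j)}(t)-\nu_h^{(j)}(t)|\le c_1\eps_j(h),\quad j<n.
\]

{\bf Proof:} Apply \eqref{D2} to $y+\nu_h$ and \eqref{D1} to $\nu-\nu_h$. \done

\subsection{Control Design}
Let $\kappa>\delta$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

{\it Step 1 (leader estimate):} At the times $kH$, every node broadcasts one number. The leader sends $q_0[k]=y_0(kH)$. Follower $i$ sends $q_i[k]$, where
\[
q_i[0]=0,\qquad q_i[k+1]=\sum_{j=0}^No_{ij}q_j[k].
\]
Then $|q_i[k]|\le L$. The errors $e_i[k]=q_i[k]-y_0(kH)$ satisfy $|e[k+1]-Oe[k]|\le LH$, so
\[
|e[k]|\le L\vartheta^{\lfloor k/N\rfloor}+\frac{NLH}{1-\vartheta}.
\]
On $[kH,(k+1)H]$, follower $i$ forms the smooth interpolant
\[
g_i(t)=q_i[k+1]+\chi(t/H-k)\,(q_i[k]-q_i[k+1]).
\]
There $|g_i-y_0|\le\max\{|e[k]|,|e[k+1]|\}+LH$. We fix $H$ so small that
\begin{align}
|g_i(t)-y_0(t)|\le(\kappa-\delta)/2,\qquad t\ge T.\label{lead}
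\end{align}
Let $r_i^c(t)=[1-\chi(4t/T-1)]g_i(t)$. This signal vanishes for $t\le T/4$ and equals $g_i$ for $t\ge T/2$. Its derivatives of orders $0,\dots,n$ are bounded by a constant $L_1=L_1(n,T,L,H)$.

{\it Step 2 (input pattern and constants):} For each $E\in\R^n$ there is a unique $C^{n-1}$ function $P_E$ on $[0,\infty)$ such that $P_E^{(j)}(0)=E_j$ for $j<n$, $P_E=0$ on $[n,\infty)$, and $P_E^{(n)}$ is constant on each interval $[l,l+1)$.

To see this, note that the $n$ constants solve a square linear system. For $E=0$, the function $P_E^{(n)}$ is orthogonal to all polynomials of degree below $n$ and has at most $n-1$ sign changes, so it vanishes. The system is therefore nonsingular.

We write $P_E^{(n)}=(GE)_l$ on $[l,l+1)$ for $l<n$, with a constant matrix $G$. Let $c_3$ satisfy $|P_E^{(j)}|\le c_3|E|$ for $j\le n$, and define
\begin{align*}
K&=2c_1+2,\qquad c_2=(c_1+2)\mathrm e^{n+2},\\
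K_0&=\max\{K,\;c(c_1+c_2+2^n)\},\\
A&=\max\{6K+1,\;c_1+c_2+c_3K_0\}.
\end{align*}
These constants depend only on $n$. Let $B_0=B_0(n,T)$ bound the derivatives of orders $0,\dots,n$ of $\chi(4s/T)\sum_{j<n}\eta_js^j/j!$ for $s\ge0$ and $|\eta|\le K$. Put $B=A+B_0+2$.

{\it Step 3 (threshold):} Choose $h_0\in(0,1]$ with
\begin{align}
h_0\le\frac{T}{4(n+2)},\qquad A\delta h_0^\alpha\le\frac{\kappa-\delta}{2}.\label{h0}
\end{align}
Choose also a continuous function $R\ge\max\{\delta,L_1\}$ on $(0,h_0]$, with $R(h)\to\infty$ as $h\to0$, such that for all $h\le h_0$
\begin{align}
BR(h)\le\eps_n(h),\qquad \Phi\le\eps_n(h)\ \text{ on }Q(h).\label{design}
\end{align}
Here $Q(h)$ is the box
\[
Q(h)=\{Y:\ |Y_j|\le BR(h)+A\eps_j(h),\ j<n\}.
\]

\emph{Lemma 3:} Under Assumption 3, such $h_0$ and $R$ exist if
\begin{align}
\lambda\sum_{j>\alpha}(2A\delta)^{p_j^*}<\delta.\label{small}
\end{align}
This holds for every $\delta$ if $\lambda=0$, and for all small $\delta$ otherwise.

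{\bf Proof:} First replace $R(h)$ by a constant $k$. On the box, $|Y_j|\le Bk+A\delta$ for $j\le\alpha$. For small $h$, also $|Y_j|\le2A\delta h^{\alpha-j}$ for $j>\alpha$. Since $(j-\alpha)p_j^*=n-\alpha$, we get on the box
\[
\Phi\le h^{\alpha-n}\Big(\lambda\sum_{j>\alpha}(2A\delta)^{p_j^*}+o(1)\Big),\qquad h\to0.
\]
So \eqref{design} holds for all small $h$.

For integers $k\ge k_0\ge\max\{\delta,L_1\}$, choose $\tau_k$ decreasing strictly to zero so that \eqref{design} holds with the constant $k+1$ for $h\le\tau_k$. Take $h_0=\tau_{k_0}\le1$ small enough for \eqref{h0}. Set $R(\tau_k)=k$ and interpolate linearly. \done

\subsection{Event-Triggered Controller}
The follower starts with $u=0$ and evaluates \eqref{est} on the growing window $[0,t]$. With $b_j(t)=\max\{R(t),\eps_j(t)\}$, the triggering condition is
\begin{align}
|\hat Y_j(t)|\ge Kb_j(t)\quad\text{for some }j<n.\label{trig}
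\end{align}
Let $t_1$ be the first time in $(0,h_0]$ at which \eqref{trig} holds, and let $t_1=h_0$ if there is none.

At $t_1$, put $\eta_j=\hat Y_j(t_1)$ if $|\hat Y_j(t_1)|\le KR(t_1)$, and $\eta_j=0$ otherwise. The reference for $t\ge t_1$ is
\begin{align}
r(t)=\chi\Big(\frac{4(t-t_1)}{T}\Big)\sum_{j<n}\eta_j\frac{(t-t_1)^j}{j!}+r^c(t).\label{ref}
\end{align}
The event time also sets the clock. Let $h_1=t_1$ and
\begin{align}
h_{k+1}&=\begin{cases}h_k,&t_k<t_1+T/4,\\ \min\{2h_k,h_0\},&\text{otherwise},\end{cases}\label{clock}\\
t_{k+1}&=t_k+nh_k+h_{k+1}.\nonumber
\end{align}
At $t_k$, the follower evaluates \eqref{est} on $[t_k-h_k,t_k]$ and forms $E_j=h_k^j\big(\hat Y_j(t_k)-r^{(j)}(t_k)\big)$. For $0\le l<n$ it applies
\begin{align}
u(t)=h_k^{-n}(GE)_l,\quad t-t_k\in[lh_k,(l+1)h_k).\label{ctrl}
\end{align}
It applies $u=0$ on the next window $[t_k+nh_k,t_{k+1})$.

{\bf Remark 2:} No signal is differentiated. After multiplication by $t^{n+j}$, condition \eqref{trig} compares a combination of the integrator states with the threshold $Kt^{n+j}b_j(t)$, which tends to zero as $t\to0$. Only this first event is monitored. It determines all later update times.

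\section{Stability Analysis}
\subsection{Global Fixed-Time Consensus}
{\bf Theorem 1:} Let Assumptions 1--3 and \eqref{small} hold, and let $T>0$ and $\kappa>\delta$. For every initial state of the MAS \eqref{plant}, the protocol of Section III has the following properties.
\begin{enumerate}
\item The solution exists on $[0,\infty)$, and the plant states, observer states and inputs are bounded.
\item For all $t\ge T$, $|y_i(t)-y_0(t)|\le\kappa$. Moreover, $Y_i(t)$ and $u_i(t)$ then obey bounds that do not depend on the initial state.
\item The intervals between updates of $u_i$ have a positive lower bound, uniform over bounded sets of initial states. After time $T$ they equal $h_0$.
\end{enumerate}

{\bf Proof:} We treat one follower.

{\it Step 1 (the event precedes the escape):} Let $y$ be the solution with $u=0$, on its maximal interval $[0,t_e)$. For $0<t\le h_0$ with $t<t_e$, put
\[
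M(t)=\max_{j<n}|y^{(j)}(t)|/b_j(t).
\]
This function is continuous, and $M(t)\to0$ as $t\to0$ because $R(t)\to\infty$. We claim that $M(t)\le2K$ implies
\begin{align}
&|y^{(n)}|\le\eps_n(t)\quad\text{on }[0,t],\label{cl1}\\
&|\hat Y_j(t)-y^{(j)}(t)|\le(K-2)b_j(t).\label{cl2}
\end{align}

Indeed, $Y(t)$ lies in the interior of $Q(t)$. Suppose that $Y$ stays in $Q(t)$ on an interval $[s,t]$. Then $|y^{(n)}|\le\eps_n(t)$ there, by \eqref{design}. Since $tb_{j+1}(t)\le b_j(t)$, Taylor's formula at $t$ gives
\[
|y^{(j)}(s)|\le2\mathrm eKb_j(t)+\eps_j(t)<Ab_j(t).
\]
As $B\ge A$, the point $Y(s)$ is again interior. So $Y$ stays in $Q(t)$ on all of $[0,t]$, which proves \eqref{cl1}. Lemmas 1 and 2 and $\delta\le R(t)$ bound the estimation error by $2c_1b_j(t)$, which is \eqref{cl2}.

By \eqref{cl2}, condition \eqref{trig} fails when $M(t)<2$ and holds when $M(t)=2K$. The first fact gives $t_1>0$. If $M$ reaches $2K$, the second fact shows that the event occurs no later than the first such time. If $M$ never reaches $2K$, then $Y$ cannot escape on $(0,h_0]$, so $t_e>h_0$. In both cases
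\begin{align}
0<t_1<t_e,\quad M(t_1)\le2K,\quad |\hat Y_j(t_1)|\le Kb_j(t_1),\label{first}
\end{align}
where the last bound follows by continuity.

If $|Y(0)|\le R_0$, then $|Y|\le R_0+1$ for a time that depends only on $R_0$ and $\Phi$. Thus $M<2$ on an interval $(0,\tau)$ that is the same for all these states, and $t_1\ge\tau$.

{\it Step 2 (the reference):} On $[t_k,t_{k+1}]$ we have
\begin{align}
|r^{(j)}|\le(B_0+1)R(h_k)\le\eps_n(h_k),\quad 0\le j\le n.\label{rb}
\end{align}
For $h_k=h_1$, this follows from \eqref{ref}, the bounds $|\eta|\le KR(h_1)$ and $L_1\le R(h_1)$, and \eqref{design}. If $h_k>h_1$, then $t_k\ge t_1+T/4$, so $r=r^c$ and we use $L_1\le R(h_k)$.

{\it Step 3 (one cycle):} We prove by induction that the solution exists up to $t_k$ and that
\begin{align}
&|y^{(n)}|\le2^n\eps_n(h_k)\quad\text{on }(t_k-h_k,t_k),\label{I1}\\
&|\hat Y_j(t_k)-r^{(j)}(t_k)|\le K_0\eps_j(h_k),\quad j<n.\label{I2}
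\end{align}
For $k=1$, \eqref{I1} follows from \eqref{cl1} and \eqref{first}. Also $r^{(j)}(t_1)=\eta_j$, because $t_1<T/4$. If $\eta_j\ne\hat Y_j(t_1)$, then $KR(t_1)<|\hat Y_j(t_1)|\le Kb_j(t_1)$. This forces $b_j(t_1)=\eps_j(t_1)$, and \eqref{I2} follows.

Assume \eqref{I1} and \eqref{I2} for $k$, and write $h=h_k$ and $\eps_j=\eps_j(h)$. Let $P(t)=P_E((t-t_k)/h)$. Then $P^{(n)}=u$ on $[t_k,t_{k+1})$, and $P=0$ after $t_k+nh$. By \eqref{I2}, $|E|\le K_0\eps_0$, so
\begin{align}
|P^{(j)}|\le c_3K_0\eps_j,\qquad j\le n.\label{Pb}
\end{align}
Put $w=y+\nu_h-r-P$. Lemma 2 gives $|w^{(j)}(t_k)|\le c_1\eps_j$. As long as $Y\in Q(h)$, the bounds \eqref{split}, \eqref{design} and \eqref{rb} give
\[
|w^{(n)}|=|F(Y)+\nu_h^{(n)}-r^{(n)}|\le(c_1+2)\eps_n.
\]
Since $t_{k+1}-t_k\le(n+2)h$, Taylor's formula yields $|w^{(j)}|\le c_2\eps_j$ for $j<n$. Consequently
\begin{align*}
|y^{(j)}|&\le(B_0+1)R(h)+c_1\delta+(c_1+c_2+c_3K_0)\eps_j\\
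&<BR(h)+A\eps_j.
\end{align*}
This strict inequality holds at $t_k$ and persists while $Y\in Q(h)$. Hence the solution exists and stays in $Q(h)$ on $[t_k,t_{k+1}]$.

Let $h'=h_{k+1}\in[h,2h]$. Then $\eps_0(h)\le\eps_0(h')$ and $\eps_n(h)\le2^n\eps_n(h')$. On the next window $u=0$, so $|y^{(n)}|\le\eps_n(h)$, which gives \eqref{I1} for $k+1$. On that window $P=0$ as well, so
\[
|z-r|=|w+\nu-\nu_h|\le(c_1+c_2)\eps_0(h').
\]
Applying \eqref{D1} to $z-r$ and \eqref{D2} to $r$, we obtain
\[
|\hat Y_j(t_{k+1})-r^{(j)}(t_{k+1})|\le c(c_1+c_2+2^n)\eps_j(h').
\]
This gives \eqref{I2} for $k+1$.

{\it Step 4 (conclusion):} All $h_k$ lie in $[t_1,h_0]$. So updates are at least $t_1$ apart, and $t_k\to\infty$. The boxes $Q(h_k)$ bound the state, and \eqref{Pb} bounds the input. The observer integrates a bounded signal between resets that are at most $(n+1)h_0$ apart, so it is bounded too.

The first $t_k\ge t_1+T/4$ is at most $T/4+(n+2)h_0$. From then on the period doubles until it reaches $h_0$, which takes at most $2(n+2)h_0$ more time. By \eqref{h0}, every $t\ge T$ lies in a cycle with $h_k=h_0$. There $Y\in Q(h_0)$ and $|u|\le c_3K_0\eps_n(h_0)$. Moreover $r=g_i$, and
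\[
|y-r|\le|\nu|+|\nu-\nu_h|+|w|+|P|\le\delta+A\delta h_0^\alpha.
\]
Together with \eqref{lead} and \eqref{h0}, this gives $|y-y_0|\le\kappa$. \done

{\bf Corollary 1:} Let Assumption 1 hold and let the outputs be measured exactly. Suppose that $|F_i(Y)|\le\rho(|Y|)$ for a known nondecreasing function $\rho$ of arbitrary growth. Then, for all $T,\kappa>0$, one protocol achieves the conclusions of Theorem 1 for all these plants and all initial states.

{\bf Proof:} Take $\alpha=n-1$, $\lambda=0$ and $\delta=\kappa/2$. \done

\subsection{Sharpness}
For the converse results, one follower and a fixed leader signal suffice. A \emph{controller} is any causal map from the measurement $z$ to a locally integrable input $u$. It may be discontinuous or infinite-dimensional. It \emph{prevents escape} if, for each admissible initial state and noise, the closed loop has a solution and every solution extends to $[0,\infty)$.

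Fix $1\le j\le n-1$ and $p>1$, and consider the known plant
\begin{align}
y^{(n)}=u+\varphi(y^{(j)}).\label{model}
\end{align}
Here $\varphi$ is smooth and, for some $\lambda,\lambda_0>0$ and all $s\in\R$ and $v\ge0$,
\begin{align}
|\varphi(s)|\le\lambda(1+|s|^p),\quad \varphi(s+v)-\varphi(s)\ge\lambda_0v^p.\label{phi}
\end{align}
An example is $\varphi(s)=s(1+s^2)^{(p-1)/2}$, for which $\varphi'(s)\ge|s|^{p-1}$. For $p=3$ one may take $s^3$. Put $\mu=(n-j)/(p-1)$. Below, $C$ denotes constants that do not depend on $V$ or on the controller.

\emph{Lemma 4:} Let $d^{(n-1)}$ be locally absolutely continuous on $[0,t^*)$. Suppose that $d^{(j)}(0)=V>0$ and $d^{(l)}(0)=0$ for the other $l<n$. Suppose also that $d^{(n)}\ge\frac{\lambda_0}{2}(d^{(j)})^p$ wherever $d^{(j)}\ge V/2$. Then
\begin{align}
t^*\le CV^{-1/\mu},\qquad 0<d^{(j)}(t)\le C(t^*-t)^{-\mu}.\label{blow}
\end{align}
If $p>n/j$, then also $|d|\le CV^{-(j-\mu)/\mu}$.

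{\bf Proof:} Let $v=d^{(j)}$. Its derivatives up to order $n-j$ stay nonnegative, so $v\ge V$. For $t\ge s$,
\[
v(t)\ge v(s)+\frac{\lambda_0}{2}v(s)^p\frac{(t-s)^{n-j}}{(n-j)!}.
\]
Thus $v$ doubles within time $Cv(s)^{-1/\mu}$, unless $t^*$ comes first. Summing over successive doublings gives $t^*-s\le Cv(s)^{-1/\mu}$, which is \eqref{blow}. If $p>n/j$, then $\mu<j$, and
\[
|d(t)|\le C\int_0^t(t-s)^{j-1}(t^*-s)^{-\mu}ds\le C(t^*)^{j-\mu}.
\]
Now use the bound on $t^*$. \done

{\bf Theorem 2:} Let $0<\alpha<j$. Allow all initial states of \eqref{model} and all noises with $\|\nu\|_\alpha\le\delta$.
\begin{enumerate}
\item If $p>p_j^*$, then for every $\delta>0$ no controller prevents escape.
\item If $p=p_j^*$ and $\alpha$ is not an integer, the same holds for all sufficiently large $\delta$.
\end{enumerate}

{\bf Proof:} Suppose that a controller prevents escape. Let $(y^\circ,u^\circ)$ be a global closed-loop solution from the zero state with zero noise. Apply the same input $u^\circ$ from the state with $y^{(j)}(0)=V$ and all other entries zero. Let $y$ be the solution, $[0,t^*)$ its maximal interval, and $d=y-y^\circ$.

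The input cancels in $d^{(n)}$, so Lemma 4 applies by \eqref{phi}. In particular $t^*<\infty$. With the noise $\nu=-d$, the measurement equals $y^\circ$ and the controller produces $u^\circ$. Hence $y$ is an escaping closed-loop solution. It remains to show that this noise is admissible.

Let $q=\lfloor\alpha\rfloor$, so that $q+1\le j$. In case 1 we have $j-\mu>\alpha$, and we choose $\beta$ with $\alpha<\beta<\min\{j-\mu,q+1\}$. In case 2 we have $j-\mu=\alpha$, and we take $\beta=\alpha$. In both cases $q<\beta<q+1$.

Take $V$ so large that $t^*\le1$. Then \eqref{blow} gives $0<d^{(j)}\le C(t^*-t)^{\beta-j}$. Integrating $j-q-1$ times from zero gives $|d^{(q+1)}|\le C(t^*-t)^{\beta-q-1}$, and hence
\[
|d^{(q)}(t)-d^{(q)}(s)|\le C|t-s|^{\beta-q}.
\]
The functions $d,\dots,d^{(q)}$ vanish at $0$. So they have limits at $t^*$, and they and the $\alpha$-H\"older norm of $d$ on $[0,t^*)$ are bounded by $C(t^*)^{\beta-\alpha}$.

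Continue $d$ beyond $t^*$ by its Taylor polynomial of degree $q$, multiplied by $\chi(t-t^*)$. Then $\|d\|_\alpha\le C(t^*)^{\beta-\alpha}$. In case 1 this tends to zero as $V\to\infty$. In case 2 it is at most $\delta$ whenever $\delta\ge C$. \done

{\bf Remark 3:} Theorems 1 and 2 show that \eqref{crit} is the exact growth threshold. For noninteger $\alpha$, a smallness condition such as \eqref{small} is necessary at the threshold.

When the noise is merely bounded, global control is impossible for $p>n/j$. The next result shows that the protocol then loses only what every controller must lose, up to a constant factor.

{\bf Theorem 3:} Let $p>n/j$ and $\gamma=(n-j)/(pj-n)$. Consider followers \eqref{model} under Assumption 1, and fix $T,\kappa>0$. There are $C_1,C_2>0$ such that the following holds for all small $\sigma$, when all continuous noises with $|\nu_i|\le\sigma$ are allowed.
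\begin{enumerate}
\item The protocol, with \eqref{trig} ignored on a suitable initial interval, achieves the conclusions of Theorem 1 whenever $|Y_i(0)|\le C_1\sigma^{-\gamma}$ for all $i$.
\item No controller prevents escape from all states with $|Y(0)|\le C_2\sigma^{-\gamma}$.
\end{enumerate}

{\bf Proof:} Put $\alpha=j-\mu>0$. Then $\gamma=\mu/\alpha$ and $p\mu=n-\alpha$.

For part 2, use the noise $\nu=-d$ from the proof of Theorem 2. The function $d$ is monotone, and $|d|\le CV^{-1/\gamma}$ by Lemma 4. So $d$ extends continuously by a constant, and $|d|\le\sigma$ for $V=C_2\sigma^{-\gamma}$.

For part 1, take $\Phi=\lambda(1+|Y_j|^p)$ and $R(h)=\eps_j(h)/B$. Fix $\delta<\kappa$ with $\lambda((A+1)\delta)^p\le\delta/2$. On $Q(h)$ we have $\Phi\le\lambda+\eps_n(h)/2$. So all requirements of design Step 3 hold for small $h_0$.

Let $h_\sigma=(\sigma/\delta)^{1/\alpha}<h_0$ and ignore \eqref{trig} for $t<h_\sigma$. Every window then has length $h\ge h_\sigma$. For such $h$, \eqref{split} holds with $\nu_h=0$.

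If $|Y(0)|\le R(h_\sigma)/3$, then Taylor's formula at $0$ and \eqref{design} give, for $t\le h_\sigma$ and $l<n$,
\[
|y^{(l)}(t)|\le\mathrm e|Y(0)|+\eps_l(h_\sigma)<2b_l(h_\sigma)
\]
as long as $Y\in Q(h_\sigma)$. Hence $Y$ stays in that box up to $h_\sigma$, and $M(h_\sigma)<2$. The proof of Theorem 1 now applies from $h_\sigma$ onward. Finally, $R(h_\sigma)/3=C_1\sigma^{-\gamma}$. \done

We next show that the vanishing threshold and the known envelope are both needed. Call a controller \emph{locally bounded at time $t$}, along a given record $z|_{[0,t]}$, if there are $\omega,U>0$ with the following property. For every continuous continuation of the record, $|u(s)|\le U$ for $s\ge t$ until $s-t$ or $|z(s)-z(t)|$ reaches $\omega$.

Continuous dynamic feedbacks and sampled-data feedbacks are locally bounded at $t=0$. So are event-triggered implementations of continuous feedbacks with a fixed positive threshold. The protocol of Section III is locally bounded at every $t>0$. Part 1 below is the obstruction of \cite{mpd}, stated for this class.

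{\bf Theorem 4:} Let the output be measured exactly.
\begin{enumerate}
\item If $p>n/j$, no controller that is locally bounded at $t=0$ prevents escape from all initial states of \eqref{model}.
\item Suppose that a controller is locally bounded at a dense set of times along every record. Then there is a smooth plant \eqref{plant} for which it does not prevent escape from $Y(0)=(0,1,\dots,1)$.
\end{enumerate}

{\bf Proof:} For part 1, suppose that a global solution starts with $y^{(j)}(0)=V$ and all other entries zero. Let $t^*$ be the first time at which $t$ or $|y|$ equals $\omega$. Up to $t^*$ we have $|u|\le U$. For large $V$, Lemma 4 therefore applies to $d=y$. It gives $t^*<\omega$ and $|y(t^*)|<\omega$, a contradiction.

For part 2, take a closed-loop solution for $F=0$ from the stated initial state. If there is none, we are done. Choose $t^\circ>0$ at which the controller is locally bounded, so small that $\dot y,\dots,y^{(n-1)}\ge1/2$ on $[0,t^\circ]$. Put $a=y(t^\circ)$. For $\theta>0$ and $\Theta\ge128U$, consider
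\[
F(Y)=\Theta\big[1-\chi(\theta(Y_0-a))\big]Y_{n-1}^3 .
\]
This function vanishes along the solution up to $t^\circ$, so the same solution is valid for the new plant. Suppose that it extends globally. Let $t^*>t^\circ$ be the first time at which $t-t^\circ$ or $|y-a|$ equals $\omega$.

On $[t^\circ,t^*]$ we have $|y^{(n)}|\le U+\Theta|Y_{n-1}|^3$, whatever $\theta$ is. Since $\dot y(t^\circ)\ge1/2$, the output reaches $a+1/\theta$ at a time $t'$ such that $t'\to t^\circ$ and $Y(t')\to Y(t^\circ)$ as $\theta\to\infty$.

For large $\theta$, the derivatives $\dot y,\dots,y^{(n-1)}$ are at least $1/4$ at $t'$. They then increase on $[t',t^*]$, where $v=y^{(n-1)}$ satisfies $\dot v\ge\Theta v^3/2$. Hence
\[
t^*-t'\le16/\Theta,\qquad \int_{t'}^{t^*}v\,dt\le8/\Theta .
\]
So $y$ changes by $O(1/\Theta)$ on $[t',t^*]$. Choosing first $\Theta$ and then $\theta$ large contradicts the definition of $t^*$. \done

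\subsection{A Global Separation Principle}
An event that certifies a bound on the state exists for much more general plants. Consider a known system
\begin{align}
\dot x=f(x,u),\qquad y=g(x),\qquad x\in\R^n,\label{gen}
\end{align}
with $f$ and $g$ locally Lipschitz and an exactly measured vector output. Call it \emph{instantaneously observable} if, for $u=0$, distinct initial states never give the same output on an interval $[0,s]$ with $s>0$. Consider the linear observer
\begin{align}
\dot\zeta_l=-\omega_l\zeta_l+y,\quad\zeta_l(0)=0,\quad l=1,\dots,2n+1.\label{kkl}
\end{align}

{\bf Theorem 5:} Let \eqref{gen} be instantaneously observable and let $u=0$. For almost every $(\omega_l)\in(0,\infty)^{2n+1}$ there are a triggering condition on $(t,\zeta(t))$ and a function $b$ with the following property. From every initial state, the condition first holds at a time $t_1>0$ before any escape, and $|x(t_1)|\le b(t_1)$.

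If \eqref{gen} is also semiglobally stabilizable by output feedback, then an output feedback with this one additional event drives every initial state to the origin.

{\bf Proof:} Choose $s_1>s_2>\cdots$, tending to zero, such that solutions starting in $|x|\le k+1$ stay in $|x|\le k+2$ on $[0,s_k]$. Fix $k\ge2$. For pairs $\xi=(x,x')$ with $k\le|x|\le k+1$ and $|x'|\le k-1$, put
\[
\Gamma(\xi,\omega)=\int_0^{s_k}\mathrm e^{\omega s}\big[y(s;x)-y(s;x')\big]ds .
\]
The two states give the same value of $\zeta(s_k)$ exactly when $\Gamma(\xi,\omega_l)=0$ for all $l$.

By observability, $\Gamma(\xi,\cdot)$ is a nonzero analytic function. Its $\omega$-derivatives are Lipschitz in $\xi$, locally uniformly in $\omega$. Each zero of $\Gamma$ therefore belongs, for some component $\Gamma_a$ and some $m\ge0$, to the set
\[
\{\partial_\omega^m\Gamma_a=0,\ \partial_\omega^{m+1}\Gamma_a\ne0\}.
\]
By the mean value theorem, this set is locally a Lipschitz graph $\omega=\omega(\xi)$ over a subset of $\R^{2n}$. So countably many such graphs cover the zeros of $\Gamma$.

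The vectors $(\omega_l)$ that fail to separate some pair thus lie in countably many Lipschitz images of subsets of $\R^{2n}$. They form a null set in $\R^{2n+1}$. Fix $(\omega_l)$ outside these null sets for all $k\ge2$.

Let $S_k=\{\zeta(s_k;x):k\le|x|\le k+1\}$ for $k\ge2$, and let $S_1$ be the whole space. The triggering condition is
\[
(t,\zeta(t))\in\bigcup_{k\ge1}\{s_k\}\times S_k .
\]
Given $x(0)$, let $k=\max\{1,\lfloor|x(0)|\rfloor\}$. The solution exists on $[0,s_k]$, and the condition holds at $s_k$. By separation, it fails at $s_l$ for all $l\ge\max\{2,|x(0)|+1\}$. So it first holds at some $s_l$ with $l\ge k$. Then $|x(0)|\le l+1$, and hence $|x(s_l)|\le l+2=:b(s_l)$.

At the event, switch to a semiglobal controller designed for the ball of radius $b(t_1)$. \done

{\bf Remark 4:} Teel and Praly \cite{teel} consider smooth single-input single-output plants that are globally stabilizable by smooth state feedback and completely uniformly observable. The latter means that the state is a smooth function of finitely many derivatives of $y$ and $u$. They prove that these plants are semiglobally stabilizable by output feedback. Such plants are instantaneously observable, so Theorem 5 gives global convergence under the same hypotheses. Theorem 2 shows that robustness to arbitrary small noise cannot be added in this generality.

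\section{Illustrative Example}
{\bf Example:} Let every follower be the plant of \cite{mpd},
\[
\dot x_1=x_2,\qquad\dot x_2=x_2^3+u,\qquad y=x_1.
\]
For $n=2$, the estimates and the input pattern are
\begin{gather*}
\hat Y_0=\frac{4\zeta_0}{h}-\frac{6\zeta_1}{h^2},\qquad
\hat Y_1=\frac{6\zeta_0}{h^2}-\frac{12\zeta_1}{h^3},\\
G=\begin{bmatrix}-1&-3/2\\1&1/2\end{bmatrix}.
\end{gather*}

The effect of a vanishing threshold can be seen in closed form. For $u=0$ and $x_2(0)=v\ne0$,
\[
x_2(t)=\frac{v}{\sqrt{1-2v^2t}},\quad y(t)-y(0)=\frac{1-\sqrt{1-2v^2t}}{v}.
\]
The state escapes at $t_e=1/(2v^2)$, while the output moves by only $1/|v|$. Any fixed threshold on the output misses this escape for large $|v|$.

Consider instead the rule $|y(t)-y(0)|\ge\sqrt t$ for $t>0$, a simplified form of \eqref{trig}. For every $v\ne0$ it fires at $t_1=\frac89t_e$. At that time $|x_2(t_1)|=2/\sqrt{t_1}$, so the event time reveals the size of the unmeasured state.

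By Theorems 1 and 2, global fixed-time consensus with any accuracy $\kappa>\delta$ is achievable for every noise amplitude $\delta$ if $1/2<\alpha\le1$. For $\alpha=1/2$ it is achievable for small $\delta$ but not for large $\delta$. For $\alpha<1/2$ it is impossible. By Theorem 3, under bounded noise of size $\sigma$ the best radius of initial states has order $1/\sigma$. Table \ref{tab} lists further thresholds.

\begin{table}[h]
\caption{Critical exponents $p_j^*$ ($\infty$: no growth condition).\label{tab}}
\centering
\begin{tabular}{|c|ccccc|}
\hline
$\alpha$&$\to0$&$1/2$&$1$&$3/2$&$2$\\
\hline
$n=2$, $\dot y$&$2$&$3$&$\infty$&--&--\\
$n=3$, $\dot y$&$3$&$5$&$\infty$&$\infty$&$\infty$\\
$n=3$, $\ddot y$&$3/2$&$5/3$&$2$&$3$&$\infty$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
With exact output measurements and known bounds on the uncertainty, event-triggered output feedback achieves global fixed-time practical consensus of strict-feedback MASs with no growth condition. Under sensor noise of known H\"older order $\alpha$ and amplitude, the exact growth threshold for $y^{(j)}$, $j>\alpha$, is $(n-\alpha)/(j-\alpha)$. The protocol requires each follower to measure its own output, and its transient input and update rate can grow with the initial state. Followers that measure only relative outputs, and the exact noise amplitude tolerated at the critical exponent, are left for future work.

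\end{document}
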